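# The Worst-Case Value of a Scheduling Bit for Efficient Samplers, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jin and Wei showed that a random choice among a few unmasking schedules can beat every deterministic adaptive schedule with the same number of rounds. We remove the round limit on the deterministic side and require only that samplers be polynomial-size circuits. Assuming one-way functions, we construct a full-support law on $d$ binary coordinates that is sampled exactly with one fair scheduling bit and two rounds. Every efficient deterministic sampler, in any adaptive order and any number of rounds, has forward Kullback–Leibler divergence at least $(1/4-o(1))d$ bits from it. If the bit chooses between a left-to-right and a right-to-left sampler, the loss can reach $(1-1/\sqrt2-o(1))d$. Both constants are optimal, by unconditional derandomization theorems. Under the same assumption, we find the exact constant for a uniform choice among $K$ two-round samplers, and show that it is $1-(1+o(1))\sqrt{2/K}$ for $K$ unrestricted samplers as $K\to\infty$. One-way functions, in the nonuniform sense, are necessary for any such separation.

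## 1 Introduction

A masked diffusion sampler repeatedly selects unrevealed coordinates, draws them from predicted marginals and commits the results. The selection can depend on the committed values, on private randomness, or on both.

Li, Jin and Wei (2026) proved that dependence on the values cannot replace randomness. On their target, a mixture of four three-round schedules is exponentially accurate, while every deterministic three-round sampler has linear error. They ask what becomes of the separation as the number of rounds grows, and how small a library of schedules can be.

With exact conditionals the advantage must eventually disappear, because revealing one coordinate per round is exact in every order. But that sampler needs conditionals that the library never computes, and a predictor of bounded size may be unable to supply them. This leaves a quantitative question:

> *How much accuracy is lost by giving up the scheduling bit, if one may use any number of rounds, any adaptive order and any new predictor of polynomial size?*

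We determine the worst-case loss per coordinate. Divergences are in bits, and *efficient* means computed by circuits of polynomial size.

**Theorem 1 (Main result, informal).** *Let $c_\star=1-1/\sqrt2\approx0.2929$.*

1. *If one-way functions exist, there is a full-support law $p$ on $\{0,1\}^d$, equal to the fair mixture of an efficient left-to-right sampler and an efficient right-to-left sampler, such that every efficient deterministic sampler $q$ has $\mathrm D(p\|q)\ge(c_\star-o(1))d$.*
2. *Unconditionally, for every fair mixture $p$ of two efficient deterministic samplers on $\{0,1\}^d$, some efficient deterministic sampler $q$ has $\mathrm D(p\|q)\le c_\star d+O(\log d)$.*
3. *For fair mixtures of two two-round samplers, the corresponding statements hold with $1/4$ in place of $c_\star$.*

*Throughout, $q$ may be adaptive and may use any number of rounds.*

The formal statements are Theorems 3 and 8.

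**What the separation shows.** For efficient samplers, and assuming one-way functions, no number of rounds compensates for one scheduling bit. Efficient autoregressive models in a common order are closed under mixing (Lemma 2). Models that choose their own order are not even approximately closed, and $c_\star$ measures the failure. The cause is not an intractable likelihood, since our targets have efficiently computable probabilities. Nor does the library need unnatural kernels: along its schedules they agree with the target's conditional marginals up to a negligible error.

**The mechanism: competing keys.** Each component of the target has a set of truly random coordinates. These determine a key, which generates the remaining coordinates pseudorandomly. Until almost the whole set is revealed, an efficient sampler pays one bit per coordinate. A randomized sampler selects a component and starts with its set. A deterministic sampler must complete the candidate sets one after another, and it pays for the wrong ones that come first. The optimal derandomization is a matching search strategy: follow one sampler until its log loss exceeds a threshold, then switch.

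**Further results.** The lower bounds in the first two items assume one-way functions and concern efficient samplers.

- *Every library size.* For a uniform choice among $K$ two-round samplers, the constant is $\max_m m(K-m)/(K(m+1))=1-2/\sqrt K+O(1/K)$. Without the two-round restriction it is $1-(1+o(1))\sqrt{2/K}$ (Theorems 8 and 9). Uniform noise never loses more than one bit per coordinate, so large libraries approach the greatest possible gap.
- *Every schedule is needed.* Some mixtures of $K$ two-round schedules are at linear divergence from every mixture of $K-1$ adaptive samplers with unlimited rounds (Proposition 10).
- *The assumption.* Any such separation implies nonuniform one-way functions. Against samplers with subexponentially many black-box queries, our lower bounds on deterministic error need no assumption (Propositions 11 and 12).

**Related work.** The closest work is Li, Jin and Wei (2026). We borrow their design of a hidden mixture with one schedule per component, and their identification lemma. Wen et al. (2026) express deterministic error through conditional total correlation. Wu (2026) separates $\Theta(\log\log d)$ randomized rounds from $\Theta(\log^2d)$ deterministic rounds on the balanced slice. Those lower bounds are unconditional but require a round limit. Ours are conditional and have none.

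Computational limits of autoregressive generation are studied by Lin et al. (2021) and Arnon et al. (2026). Finzi et al. (2026) obtain a gap between two factorization orders from one-way permutations. In a fixed order, the best efficient log loss is governed by next-bit pseudoentropy (Vadhan and Zheng, 2012; Mazor, Morgan and Pass, 2026). Kim et al. (2025) use adaptive orders to avoid hard conditionals, whereas our targets defeat every efficient adaptive order. A Boolean analogue is that small read-once branching programs are not closed under disjunction (see Darwiche and Marquis, 2002). We know of no earlier determination of the cost of merging efficient samplers that use different orders.

Two tools come from elsewhere. Turok et al. (2026) compute the likelihood of a deterministic unmasking rule by replaying it, and our distinguishers do the same. Feeding a resilient function into a pseudorandom generator is the exposure-resilient construction of Canetti et al. (2000), treated adaptively by Dodis, Sahai and Smith (2001). Kamp and Zuckerman (2007) give explicit resilient functions. We use a simple one based on power sums to keep the proof self-contained.

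**Organization.** Section 2 sets up the model and Section 3 treats one scheduling bit. Section 4 covers two-round samplers and larger libraries. Section 5 examines the assumption. The appendices contain the deferred proofs.

## 2 Sampling model

Logarithms are to base two, and $U$ is the uniform law on $\{0,1\}^d$. We write $\mathrm D$ for Kullback–Leibler divergence, $\mathrm{TV}$ for total variation, and $\mathrm{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$.

**Deterministic adaptive samplers.** Given the committed history, a deterministic sampler names a nonempty batch of unrevealed coordinates and a rational Bernoulli kernel for each. It draws them independently and commits them. The choice of batches is its *policy*. A sampler, meaning a family indexed by $d$, is *efficient* if circuits of size $\mathrm{poly}(d)$ compute its policy and kernels. We use the same letter for a sampler and its output law.

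Revealing a batch one coordinate at a time, with its kernels frozen, preserves the law. We therefore treat samplers as sequential when rounds are not being counted. To *replay* $q$ on $x$ is to run it with the values of $x$ in place of the draws. The *cost* of a step is minus the logarithm of the probability given to that value, so the costs add up to $-\log q(x)$. We write $q(h)$ for the probability of reaching a history $h$.

**Libraries.** An efficient library of size $K$ consists of efficient deterministic samplers $q_1,\dots,q_K$. Its output law is $q_{\rm mix}=\frac1K\sum_zq_z$. The size $K$ does not depend on $d$. Our lower bounds use libraries of fixed schedules, while our upper bounds allow adaptive members.

**One-way functions.** A function is *negligible* if it is $d^{-\omega(1)}$. A one-way function is a polynomial-size circuit family that every polynomial-size family inverts with negligible probability. Its existence gives pseudorandom generators of any polynomial stretch against polynomial-size circuits (Håstad et al., 1999).

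**Lemma 2 (Mixing along a common policy).** *If sequential samplers $q_1,\dots,q_n$ share a policy, their average is the law of a deterministic sampler with that policy. Its size is polynomial in $n$, $d$ and their sizes.*

*Proof.* At history $h$, give value $u$ the probability $\sum_iq_i(h,u)/\sum_iq_i(h)$, or $1/2$ if the denominator vanishes. The product along a path telescopes to $\frac1n\sum_iq_i(x)$. ∎

## 3 The value of one scheduling bit

**The construction.** Put $\lambda=\lfloor d^{1/10}\rfloor$ and $\ell=\lceil d^{9/10}\rceil$. Take a pseudorandom generator $G':\{0,1\}^{\lambda-1}\to\{0,1\}^d$. Define $G:\{0,1\}^\lambda\to\{0,1\}^d$ by adding the extra seed bit, modulo two, to every output bit of $G'$. Then $G$ is pseudorandom and each of its output bits is exactly fair.

Fix a prime $Q\in(d,2d]$. For $A\subseteq[d]$, define power sums and a $\lambda$-bit key by
$$
S_i(x)=\sum_{j\in A}x_j\,j^i\bmod Q\quad(1\le i\le\lambda),\qquad
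\kappa_A(x)=\sum_{i=1}^{\lambda}S_i(x)Q^{i-1}\bmod2^\lambda .
$$
Under the component $P_A$, the coordinates in $A$ are independent and fair. Each $j\notin A$ equals $G(\kappa_A(X))_j$, flipped independently with probability $2^{-\lambda}$. Thus $P_A$ has full support and is the law of an efficient two-round sampler. For a list $\mathcal A=(A_1,\dots,A_J)$, put
$$
p_{\mathcal A}=\frac1J\sum_{i=1}^JP_{A_i}.
$$

In this section let $M=\lfloor\log d\rfloor$ and $N=\lfloor M/\sqrt2\rfloor$. The target $p_\star$ is $p_{\mathcal A}$ for the $2N$ prefixes and suffixes of $[d]$ of lengths $\lfloor id/M\rfloor$, $1\le i\le N$.

**Theorem 3 (One scheduling bit).**

*(a) Assume one-way functions. For large $d$, the law $p_\star$ is exactly the fair mixture of an efficient left-to-right sampler and an efficient right-to-left sampler. Every efficient deterministic sampler $q$ satisfies*
$$
\mathrm D(p_\star\|q)\ge(c_\star-o(1))d.\tag{1}
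$$

*(b) Unconditionally, for $d\ge2$, every target $p$ on $\{0,1\}^d$ and every efficient library of size two, some efficient deterministic sampler $q$ satisfies*
$$
\mathrm D(p\|q)\le\mathrm D(p\|q_{\rm mix})+c_\star d+\log d+5.\tag{2}
$$

**Proof outline.** Under $P_A$, a sampler's history looks uniform until $A$ is nearly complete (Lemmas 4 and 5). Its error is therefore at least the value of an ordering problem on $\mathcal A$, which gives (1) (Proposition 6). Nested sets can share one schedule, so two schedules sample $p_\star$ (Lemma 7). Section 3.4 proves (2). Appendix C shows that two schedules with $O_\varepsilon(1)$ rounds already force a loss of $(c_\star-\varepsilon)d$.

### 3.1 A key stays hidden until its set is nearly complete

**Lemma 4 (Resilience of the key).** *For large $d$, suppose that at least $\ell$ coordinates of $A$ are independent and fair and the others are fixed. Then $\kappa_A$ takes each value with probability $(1\pm2^{-\lambda})2^{-\lambda}$.*

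The proof is a character-sum estimate, given in Appendix A.

For a sequential sampler and $|A|\ge\ell$, let $\tau_A(x)$ be the first time in the replay on $x$ at which exactly $\ell$ coordinates of $A$ remain unrevealed.

**Lemma 5 (Stopped histories).** *For every efficient deterministic sampler $q$ there is a negligible $\nu$ such that, for all $|A|\ge\ell$ and all $k$,*
$$
\bigl|P_A(\tau_A\ge k)-U(\tau_A\ge k)\bigr|\le\nu,\tag{3}
$$
$$
P_A\bigl(-\log q(X)<\tau_A-\lambda\bigr)\le\nu.\tag{4}
$$

*Proof.* Let $P_A^0$ be $P_A$ without the flips, so that $\mathrm{TV}(P_A,P^0_A)\le d2^{-\lambda}$. Define $P_A'$ like $P_A^0$, but with a uniform key independent of $X_A$.

Consider a possible history $h$ at time $\tau_A$. Since the policy is deterministic, the replay on $x$ stops at $h$ exactly when $x$ agrees with $h$. Let $\mathcal K_h$ be the set of keys whose $G$-image agrees with $h$ outside $A$. Exactly $\ell$ coordinates of $A$ are free in $h$, so Lemma 4 gives
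$$
P_A^0(h)=2^{-(|A|-\ell)}\Pr\bigl(\kappa_A(X)\in\mathcal K_h\mid X_A\text{ agrees with }h\bigr)=(1\pm2^{-\lambda})P_A'(h).
$$

The law $P_A'$ arises from the output of $G$ by overwriting the coordinates in $A$ with fresh bits. It is therefore indistinguishable from $U$. Hence every efficiently decidable event of the stopped history has the same probability under $P_A$ and $U$, up to a negligible error. The error is uniform in $A$ and $k$, since the worst choices can be wired into the distinguisher. This proves (3).

For the stopped history $h$, put $\Lambda=2^{\tau_A}q(h)$, which a replay computes. The stopped histories partition the cube, so $\mathbb E_U\Lambda=\sum_hq(h)=1$. Thus $U(\Lambda>2^\lambda)\le2^{-\lambda}$, and $P_A(\Lambda>2^\lambda)$ is negligible. Since $q(X)\le q(h)$, this proves (4). ∎

### 3.2 Every deterministic order is costly

Define
$$
W(\mathcal A)=\min_\pi\frac1J\sum_{k=1}^J\Bigl(\bigl|A_{\pi(1)}\cup\dots\cup A_{\pi(k)}\bigr|-\bigl|A_{\pi(k)}\bigr|\Bigr),
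$$
where $\pi$ ranges over the permutations of $[J]$. Apart from the subtracted term, this is the minimum-latency set cover objective of Hassin and Levin (2005).

**Proposition 6 (Ordering bound).** *Suppose that all sets of $\mathcal A$ have size at least $\ell$. For every efficient deterministic sampler $q$ and all large $d$,*
$$
\mathrm D(p_{\mathcal A}\|q)\ \ge\ \mathbb E_{p_{\mathcal A}}\min\{d,-\log q(X)\}-H(p_{\mathcal A})\ \ge\ W(\mathcal A)-2J\ell.\tag{5}
$$

*Proof.* The first inequality is immediate. Applying (4) and then summing (3) over $k$ gives
$$
\mathbb E_{P_A}\min\{d,-\log q(X)\}\ge\mathbb E_U\tau_A-\lambda-2d\nu .
$$
All stopping times are now evaluated under the same law $U$.

Fix $x$, and let $\pi$ sort the sets by $\tau_A(x)$. At time $\tau_{A_{\pi(k)}}$, each of the first $k$ sets has at most $\ell$ unrevealed coordinates. Hence
$$
\tau_{A_{\pi(k)}}(x)\ge\bigl|A_{\pi(1)}\cup\dots\cup A_{\pi(k)}\bigr|-J\ell .
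$$
The flips carry entropy $o(1)$, so $H(p_{\mathcal A})\le\frac1J\sum_i|A_i|+\log J+o(1)$. Averaging over the components bounds the middle term of (5) from below by $W(\mathcal A)-J\ell-\lambda-\log J-o(1)$. For large $d$ this is at least $W(\mathcal A)-2J\ell$. ∎

Now take the list defining $p_\star$. Among any $k$ of its sets, the largest prefix index and the largest suffix index sum to at least $k$, counting a missing index as zero. Their union has size at least $d\min\{1,k/M\}-2$. Therefore
$$
\frac{W(\mathcal A)}d\ge1-\frac1{2N}\sum_{k\ge1}\Bigl(1-\frac kM\Bigr)_+-\frac{N+1}{2M}-\frac2d
=1-\frac{M-1}{4N}-\frac{N+1}{2M}-\frac2d.\tag{6}
$$
The right side tends to $1-1/\sqrt2$. Since $J\ell=o(d)$, Proposition 6 proves (1).

### 3.3 One schedule for each chain

Suppose that $\mathcal A$ consists of $K$ chains, each of $N\le d$ nested sets of size at least $\ell$. Let $F_z$ be the smallest set in chain $z$, and let $\bar P_z$ be the average of that chain's components.

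Schedule $z$ reveals $F_z$ as its first batch. If $N=1$, its second batch is the complement. Otherwise it continues one coordinate at a time, in an order that has all sets of the chain as initial segments.

**Lemma 7 (Chain libraries).** *With efficient kernels, schedule $z$ samples $\bar P_z$ exactly, so the library samples $p_{\mathcal A}$ exactly.*

*Suppose also that $|F_z\setminus A|\ge2\lambda$ whenever $A$ belongs to a chain other than $z$. Then the expected divergence from these kernels to the exact conditional marginals of $p_{\mathcal A}$, summed along a run of the library, is $2^{-\Omega(\lambda)}$. The same schedules run with the exact marginals have output divergence $2^{-\Omega(\lambda)}$.*

*Proof.* Every component of chain $z$ is an efficient sequential sampler in the chain's order, with fair kernels on $F_z$. Lemma 2 gives the first claim for $N>1$, and the definition of $P_A$ gives it for $N=1$.

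Let $q_z^*$ be the output of schedule $z$ with the exact marginals of $p=p_{\mathcal A}$. When the batches of each schedule are conditionally independent under its own component, Lemma 5 of Li, Jin and Wei (2026) gives
$$
\mathrm D\Bigl(p\,\Big\|\,\frac1K\sum_zq_z^*\Bigr)\le\frac1K\sum_z\mathrm D(\bar P_z\|q_z^*)
\le\frac1K\sum_z\Bigl[\sum_{j\in F_z}\mathrm D\bigl(\bar P_z(X_j)\|p(X_j)\bigr)+d\log e\sum_{w\ne z}\mathrm{Aff}\bigl((\bar P_z)_{F_z},(\bar P_w)_{F_z}\bigr)\Bigr].
$$
By the chain rule, the middle term is the summed kernel divergence in the statement. By Lemma 4 and the fairness of $G$, every one-coordinate marginal of $p$ is within $2^{-\lambda}$ of $1/2$. The first sum in brackets is thus $O(d4^{-\lambda})$.

Let $\mathcal E$ be the set of values that $X_{F_z}$ can take under the components of chain $w$ when no flip occurs. Each such component $P_A$ allows at most $2^\lambda$ patterns on $F_z\setminus A$. Hence $\bar P_z(\mathcal E)\le N2^{-\lambda}$, while $\bar P_w(\mathcal E^c)\le d2^{-\lambda}$. Cauchy–Schwarz on $\mathcal E$ and on $\mathcal E^c$ bounds the affinity by $2\sqrt{d2^{-\lambda}}$. ∎

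The prefixes and the suffixes form two chains that satisfy these hypotheses for large $d$. This completes Theorem 3(a).

### 3.4 One switch achieves the optimal loss

We now prove Theorem 3(b). First replace every kernel probability $r$ in the library by $(1-1/d)r+1/(2d)$. Each step then costs at most $\log(2d)$. Let $L_z(x)$ be the total cost of the modified sampler $z$ on $x$. Since $(1-1/d)^d\ge1/4$,
$$
\min_zL_z(x)\le-\log q_{\rm mix}(x)+2.\tag{7}
$$

To *follow* sampler $z$ from a partially revealed state, replay it from its beginning. When it requests a committed coordinate, supply the committed value. When it requests a new coordinate, reveal that coordinate.

For $w\in\{1,2\}$ and $t\in[0,1]$, consider the following policy:

1. Follow sampler $w$ until it finishes or its accumulated cost exceeds $\lceil td\rceil$.
2. Follow the other sampler to the end.

Along this policy take two laws. The first uses the kernel of the sampler currently being followed, and the second uses fair kernels. Their average $q_{w,t}$ is an efficient deterministic sampler by Lemma 2.

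Fix $x$, let $z$ minimize $L_z(x)$, and put $s=L_z(x)/d$. The first phase costs at most $td+1+\log(2d)$. If $w\ne z$, the second phase costs at most $sd$, because the skipped costs are nonnegative. If $w=z$ and $s\le t$, the first phase finishes at cost $sd$. The fair law always costs $d$, and averaging the two laws adds at most one bit. Thus
$$
-\log q_{w,t}(x)\le d\,\varphi+\log d+3,\qquad
\varphi=\begin{cases}s&w=z,\ s\le t,\\ 1&w=z,\ s>t,\\ \min\{1,s+t\}&w\ne z.\end{cases}\tag{8}
$$

Put $b=1/\sqrt2$. Draw $w$ uniformly, and independently draw $t$ from the density
$$
f(t)=\frac1{2t(1-t)^2}-\frac1t,\qquad 1-b\le t\le b.
$$
This is nonnegative because $(1-t)^2\le1/2$. An antiderivative is $\frac12\bigl[\frac1{1-t}-\ln(t(1-t))\bigr]$. Hence $F(s)=\int_0^sf$ satisfies, for $1-b\le s\le b$,
$$
F(s)-F(1-s)=\frac12\Bigl(\frac1{1-s}-\frac1s\Bigr)=(1-s)f(s)-1.\tag{9}
$$
At $s=b$ this gives $F(b)=1$, so $f$ is a probability density.

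For $0\le s\le b$ we have $\mathbb E\varphi=1-g(s)/2$, where
$$
g(s)=(1-s)\Pr(t\ge s)+\mathbb E(1-s-t)_+=(1-s)(1-F(s))+\int_0^{1-s}F(u)\,du .
$$
The function $g$ is continuous, $g(b)=0$, and
$$
g'(s)=-1+F(s)-F(1-s)-(1-s)f(s).
$$
For $s<1-b$ this equals $-2$, because $F(s)=f(s)=0$ and $F(1-s)=1$. For $1-b<s<b$ it equals $-2$ by (9). So $g(s)=2(b-s)$ and $\mathbb E\varphi=s+c_\star$. For $s>b$ we simply have $\varphi\le1\le s+c_\star$.

Combining this with (7) and (8) gives, for every $x$,
$$
\mathbb E_{w,t}\bigl[-\log q_{w,t}(x)\bigr]\le-\log q_{\rm mix}(x)+c_\star d+\log d+5 .
$$
Average over $x\sim p$ and fix a best pair $(w,t)$. The resulting sampler uses no scheduling randomness and satisfies (2). ∎

## 4 Every library size

### 4.1 Two rounds

For $K\ge2$, put
$$
c_K=\max_{m\in\{1,\dots,K-1\}}\frac{m(K-m)}{K(m+1)} .
$$
Then $c_2=1/4$, $c_3=1/3$, $c_4=3/8$ and $c_K=1-2/\sqrt K+O(1/K)$.

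**Theorem 8 (Two-round libraries).** *Fix $K\ge2$.*

*(a) Assume one-way functions. There is an efficient library of $K$ fixed two-round schedules, with full-support output law $p$, such that every efficient deterministic sampler has $\mathrm D(p\|q)\ge(c_K-o(1))d$. The same schedules run with the exact marginals of $p$ have divergence $2^{-\Omega(d^{1/10})}$.*

*(b) Unconditionally, for every efficient library of $K$ two-round samplers, some efficient sequential sampler with a fixed order has $\mathrm D(q_{\rm mix}\|q)\le c_Kd$.*

*Proof.* (a) Let $m$ attain the maximum. Split $[d]$ into nearly equal groups indexed by the $m$-subsets of $[K]$. Let $A_z$ be the union of the groups whose index contains $z$. For $K=2$, these sets are simply two halves of $[d]$.

Up to $O_K(1/d)$, any $k$ of the sets cover a fraction $1-\binom{K-k}m/\binom Km$ of the coordinates. Since $\sum_{k=1}^K\binom{K-k}m=\binom K{m+1}$,
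$$
\frac{W(\mathcal A)}d=1-\frac{K-m}{K(m+1)}-\frac mK+o(1)=c_K+o(1).
$$
Apply Proposition 6, and Lemma 7 with $N=1$. The hypothesis of the latter holds because $A_z\setminus A_w$ contains a whole group.

(b) Let $A_z$ be the first batch of $q_z$. Given an ordering of the labels, reveal the sets $A_z$ in that order, skipping repeated coordinates, and then reveal the rest. Let $E_z$ consist of the coordinates outside $A_z$ that lie in the first batch of an earlier label.

Define a law $\tilde q_z$ along this order. It uses the first-round kernels of $q_z$ on $A_z$ and fair kernels on $E_z$. All other coordinates come after $A_z$ is complete, and there it uses the second-round kernels of $q_z$. Then $\tilde q_z\ge2^{-|E_z|}q_z$ pointwise. By Lemma 2, $q=\frac1K\sum_z\tilde q_z$ is an efficient sampler in this order. Joint convexity gives
$$
\mathrm D(q_{\rm mix}\|q)\le\frac1K\sum_z|E_z|.
$$
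Order the labels uniformly at random. A coordinate lying in exactly $m$ first batches belongs to $E_z$ with probability $m/(m+1)$ for each of the other $K-m$ labels. The right side thus has expectation at most $c_Kd$, and some ordering does at least as well. ∎

### 4.2 Any number of rounds

**Theorem 9 (Large libraries).**

*(a) Assume one-way functions and fix $K\ge3$. There is an efficient library of $K$ fixed schedules, with output law $p$, such that every efficient deterministic sampler has $\mathrm D(p\|q)\ge(1-\sqrt{2/K}-o(1))d$.*

*(b) Unconditionally, there is a sequence $\varepsilon_K\to0$ with the following property. For $d\ge K\ge2$, every target $p$ and every efficient library of size $K$, some efficient deterministic sampler has*
$$
\mathrm D(p\|q)\le\mathrm D(p\|q_{\rm mix})+\Bigl(1-(1-\varepsilon_K)\sqrt{2/K}\Bigr)d .
$$

*Proof of (a).* Let $M=\lfloor\log d\rfloor$ and $N=\lfloor M\sqrt{2/K}\rfloor$. Split $[d]$ into nearly equal groups indexed by $[M]^K$. For $i\le N$, let the $i$th set of chain $z$ consist of the groups whose $z$th index is at most $i$.

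Among any $k$ of these sets, the largest indices $i_z$ in the chains sum to at least $k$. Up to a rounding error $M^K/d=o(1)$, the uncovered fraction is $\prod_z(1-i_z/M)\le e^{-k/M}$. Since $\sum_{k\ge1}e^{-k/M}\le M$,
$$
\frac{W(\mathcal A)}d\ge1-\frac M{KN}-\frac{N+1}{2M}-o(1)=1-\sqrt{2/K}-o(1).
$$
Proposition 6 and Lemma 7 finish the proof. ∎

Part (b) is proved in Appendix B.

### 4.3 Every schedule is needed

**Proposition 10 (Smaller libraries).** *Assume one-way functions and fix $1\le L<K$. There is an efficient library of $K$ fixed two-round schedules, with output law $p$, such that every mixture $q$ of $L$ efficient deterministic samplers, with any weights and any number of rounds, satisfies*
$$
\mathrm D(p\|q)\ge\Bigl(1-\frac LK\Bigr)\frac dK-o(d),\qquad\mathrm{TV}(p,q)\ge1-\frac LK-o(1).
$$

*Proof.* Take $p=p_{\mathcal A}$ for $K$ disjoint sets of size $n=\lfloor d/K\rfloor$. In any replay, every set has $\tau_A\ge n-\ell$, and at most one has $\tau_A<2(n-\ell)$.

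Apply (3) and (4) to each of the $L$ samplers and take a union bound. The mixture $q$ is pointwise at most the largest of their laws. So under $p$,

- $-\log q(X)\ge n-\ell-\lambda$ with probability $1-o(1)$, and
- $-\log q(X)\ge2(n-\ell)-\lambda$ with probability at least $1-L/K-o(1)$.

Subtracting $H(p)\le n+\log K+o(1)$ gives the divergence bound.

At most $K2^n$ outputs arise without flips. Those among them that satisfy the second inequality have $p$-mass at least $1-L/K-o(1)$ and $q$-mass at most $K2^{\lambda+2\ell-n}=o(1)$. ∎

The total-variation bound is tight, as one sees by keeping $L$ of the $K$ schedules.

## 5 The role of the assumption

The following converse is the standard link between inversion and next-bit prediction. Appendix D gives the argument in our model.

**Proposition 11 (One-way functions are necessary).** *Let $p$ be the output law of an efficient library. If every efficient deterministic sampler has $\mathrm D(p\|q)\ge1$ for all large $d$, then one-way functions exist.*

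Together with Theorem 8, this shows that one scheduling bit can give a linear advantage over all efficient deterministic samplers if and only if one-way functions exist.

A decoder built around a given predictor often uses it only as a black box. In that setting no assumption is needed.

**Proposition 12 (Black-box samplers).** *Let $G'$ be a uniformly random function. Let $q$ be a deterministic sampler, specified independently of $G'$, with unlimited computation and at most $2^{\lambda/2}$ queries to $G'$ in each replay. If all sets of $\mathcal A$ have size at least $\ell$, then for large $d$,*
$$
\mathbb E_{G'}\,\mathrm D(p_{\mathcal A}\|q)\ge W(\mathcal A)-2J\ell .
$$

*Proof.* Pseudorandomness was used only to compare $P_A'$ with $U$ on events decided by one replay. Averaged over $G'$, the two experiments coincide unless the hidden seed is queried, which has probability at most $2^{\lambda/2}2^{1-\lambda}$. So (3) and (4) hold for the averaged probabilities. The proof of Proposition 6 is linear in those probabilities. ∎

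One call to a kernel of our libraries needs at most $J$ queries to $G'$. Conversely, our derandomizations use the library only as a black box, after a random choice of parameters that is made once and then frozen. The constants of Theorems 3, 8 and 9 therefore also describe black-box derandomization, unconditionally.

## 6 Discussion

A scheduling bit lets a sampler decide which coordinates to treat as causes before it generates any of them. A deterministic sampler has to infer this from its own output. When the conditionals in the other direction are hard to compute, that inference becomes a search, and the constants $1/4$ and $1-1/\sqrt2$ are the values of the corresponding search problems.

Our targets are worst-case cryptographic constructions, and we make no claim about the size of the effect on natural data. The exact constant for $K\ge3$ unrestricted samplers remains open, since Theorem 9 is sharp only asymptotically. So does the constant for two samplers with a given number $T\ge3$ of rounds. Under our assumption it lies between $1/4$ and $c_\star$ and tends to $c_\star$ as $T$ grows.

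## A Proof of the resilience lemma

For nonzero $a\in\mathbb F_Q^\lambda$, the polynomial $f_a(j)=\sum_{i=1}^\lambda a_ij^i$ is nonconstant and has degree at most $\lambda$. It therefore takes each value at most $\lambda$ times. Represent its values in $(-Q/2,Q/2)$. Independence of the free coordinates gives
$$
\Bigl|\mathbb E\,e^{2\pi\mathrm i\langle a,S\rangle/Q}\Bigr|=\prod_{j\text{ free}}\bigl|\cos(\pi f_a(j)/Q)\bigr| .
$$

Put $u=\ell/(8\lambda)$, which is at least one for large $d$. At most $(2u+1)\lambda\le\ell/2$ indices have $|f_a(j)|<u$. So at least $\ell/2$ free indices have $|f_a(j)|\ge u$. Since $|\cos\pi y|\le e^{-4y^2}$ for $|y|\le1/2$, the product is at most
$$
\exp\Bigl(-\frac{2\ell u^2}{Q^2}\Bigr)\le\exp\Bigl(-\frac{\ell^3}{128\lambda^2d^2}\Bigr)\le e^{-\sqrt d/128}.
$$

By Fourier inversion, each value of $S$ has probability $Q^{-\lambda}(1\pm Q^\lambda e^{-\sqrt d/128})$. Each key has $Q^\lambda2^{-\lambda}\pm1$ preimages, which adds a relative error of at most $(2/Q)^\lambda$. Both relative errors are $o(2^{-\lambda})$, because $Q^\lambda=e^{O(d^{1/10}\log d)}$ and $Q\to\infty$. ∎

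## B Proof of the upper bound for large libraries

Modify the kernels as in Section 3.4, so that (7) holds. Put
$$
b=\sqrt{2/K},\qquad R=\lceil K^{1/4}\rceil,\qquad\eta=1/\lceil\log K\rceil .
$$
In this appendix $o(1)$ refers to $K\to\infty$, uniformly in $d\ge K$, the library and the input. For small $K$, take $\varepsilon_K=1$ and $q=U$.

**The sampler.** Draw a uniform ordering of the labels, and independently draw $t\in[0,b]$ with density $Kt$. The labels take turns in that order. In its turn, sampler $w$ is followed until it finishes or its accumulated cost exceeds $\lceil td\rceil$. This cost includes the replayed coordinates. Any remaining coordinates are revealed at the end.

Call a coordinate *confident for $w$* if the kernel of $w$ at that coordinate gives some value probability at least $1-1/R$. Along this policy define $K+2$ laws:

- The first uses fair kernels throughout.
- The *early* law uses the followed sampler's kernels during the first $R$ turns, and fair kernels afterwards.
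- For each label $w$, law $w$ uses fair kernels except at the confident coordinates newly revealed in turn $w$. There it gives probability $1-\eta$ to the value favored by $w$.

Let $q$ be their average, an efficient deterministic sampler by Lemma 2. The *saving* of a law $r$ on $x$ is $1+\frac1d\log r(x)$. Let $\Sigma\ge0$ be the largest of the $K+2$ savings. Then
$$
-\log q(x)\le d(1-\Sigma)+\log(K+2).\tag{10}
$$

**A bound on the saving.** Fix $x$, let $z$ minimize $L_z(x)$, and put $s=L_z(x)/d$. Fix $\delta\in(0,1)$. We claim that for $\max\{s,\delta b\}\le t\le b$, the average over the ordering satisfies
$$
\mathbb E\,\Sigma\ge\frac{1-o(1)}{Kt}.\tag{11}
$$

Let $C_w$ be the set of coordinates that $w$ requests during its turn. It depends on $x$ and $t$ but not on the ordering. Since $s\le t$, we have $C_z=[d]$. Let $m_j$ count the labels $w\ne z$ with $j\in C_w$.

Coordinate $j$ is revealed during the first $R$ turns with probability at least $1-e^{-Rm_j/K}$. Each turn costs at most $td+\log(4d)=(1+o(1))td$. So the expected saving of the early law is at least
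$$
\frac1d\sum_j\bigl(1-e^{-Rm_j/K}\bigr)-(1+o(1))Rt .
$$
If this is at least $1/(Kt)$, then (11) holds. Otherwise, since $1/(Kt)\le t/(2\delta^2)=o(Rt)$,
$$
\frac1d\sum_j\bigl(1-e^{-Rm_j/K}\bigr)\le(1+o(1))Rt=O(K^{-1/4}).\tag{12}
$$

Let $I$ be the set of coordinates that are confident for $z$ and have $Rm_j/K\le K^{-1/8}$. A coordinate that is not confident costs $z$ at least $1/R$, so there are at most $bdR=o(d)$ of them. By (12) and Markov's inequality, only $o(d)$ coordinates violate the second condition. Thus $|I|=(1-o(1))d$.

On $I$ we have $1-e^{-Rm_j/K}\ge(1-o(1))Rm_j/K$, so (12) gives $\sum_{j\in I}m_j\le(1+o(1))Ktd$. Coordinate $j$ is newly revealed in turn $z$ with probability $1/(m_j+1)$. By Cauchy–Schwarz and $Kt\to\infty$, the expected number of confident coordinates revealed in that turn is at least
$$
\sum_{j\in I}\frac1{m_j+1}\ge\frac{|I|^2}{|I|+\sum_{j\in I}m_j}\ge(1-o(1))\frac d{Kt}.
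$$

Under law $z$, each such coordinate saves $1+\log(1-\eta)=1-o(1)$ bits, less at most $\log(1/\eta)$ if the favored value is wrong. A wrong confident prediction costs $z$ at least $\log R$, so there are at most $bd/\log R$ of them. Their total effect is at most $bd\log(1/\eta)/\log R=o(bd)$. Since $1/(Kt)\ge b/2$, this proves (11).

**Conclusion.** Integrating (11) against the density $Kt$, and using $\Sigma\ge0$ for the other values of $t$, gives
$$
\mathbb E\,\Sigma\ge(1-o(1))\bigl(b-\max\{s,\delta b\}\bigr)_+\ge b-s-(\delta+o(1))b .
$$
With (7) and (10), for every $x$,
$$
\mathbb E[-\log q(x)]\le-\log q_{\rm mix}(x)+\bigl(1-(1-\delta-o(1))b\bigr)d .
$$
Average over $x\sim p$ and fix a best ordering and threshold. Since $\delta$ is arbitrary, Theorem 9(b) follows. ∎

## C Approaching the optimal constant in a bounded number of rounds

**Corollary 13.** *Assume one-way functions. For every $\varepsilon>0$ there is an efficient library of two fixed schedules with $O_\varepsilon(1)$ rounds, with output law $p'$, such that every efficient deterministic sampler has $\mathrm D(p'\|q)\ge(c_\star-\varepsilon)d$ for large $d$.*

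*Proof.* Choose constants $N<M$ for which the right side of (6) exceeds $c_\star-\varepsilon/4$ for large $d$. Choose $k$ with $N2^{-k}\le\varepsilon/4$. Let $\mathcal A$ be the corresponding list of prefixes and suffixes, with prefixes $A_1\subset\dots\subset A_N$.

For $i=1,\dots,N$, the first schedule reveals the rest of $A_i$ in one batch, and then the next $k$ coordinates one at a time. A final batch completes the sample. This takes $N(k+1)+1$ rounds.

Until the sampler has *stopped*, the batches are fair. The $k$ bits after $A_i$ follow a mixture, implemented by Lemma 2: they copy $G(\kappa_{A_i}(X))$ with probability $1/(N-i+1)$ and are uniform otherwise. The sampler stops at the first $i$ for which these bits agree with $G(\kappa_{A_i}(X))$, and copies that string from then on. The second schedule is the mirror image.

The first stage that takes the copying branch is uniform on $[N]$. An accidental earlier match has probability at most $N2^{-k}$. Hence $\mathrm{TV}(p',p_{\mathcal A})\le\varepsilon/4+o(1)$.

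Changing a law on $\{0,1\}^d$ by $\rho$ in total variation changes its entropy by at most $\rho d+1$. It changes the truncated expectation in (5) by at most $\rho d$. So (5) gives $\mathrm D(p'\|q)\ge(c_\star-3\varepsilon/4-o(1))d$. ∎

## D Proof that one-way functions are necessary

We use the theorem of Impagliazzo and Luby (1989) in the following form. Suppose that one-way functions do not exist. Then for every polynomial-size family $f_d$ and every constant $a$, there is a randomized polynomial-size family $\mathrm{Inv}_d$ such that, for uniform $r$ and infinitely many $d$, the pair $(\mathrm{Inv}_d(f_d(r)),f_d(r))$ is within total variation $d^{-a}$ of $(r,f_d(r))$.

A polynomial-size circuit can use $r$ to draw $X\sim p$ and an independent uniform $i\in[d]$, up to error $2^{-d}$. Put $f_d(r)=(i,X_{<i})$ and $a=4$. Let $u_i=p(X_i=1\mid X_{<i})$.

Invert $f_d$ and read the $i$th bit of the resulting sample. For infinitely many $d$, this bit has a success probability whose distance from $u_i$ is $O(d^{-4})$ on average over $i$ and $X$. Estimate that probability from $d^8$ independent runs, and fix the coins by averaging. We obtain efficient deterministic predictions $v_i(X_{<i})$ with
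$$
\sum_i\mathbb E_p|u_i-v_i|=O(d^{-3}).
$$

Clip $v_i$ to $[d^{-2},1-d^{-2}]$ and call the result $\hat v_i$. Then
$$
\mathrm D\bigl(\mathrm{Ber}(u_i)\|\mathrm{Ber}(\hat v_i)\bigr)\le\log e\cdot\frac{(u_i-\hat v_i)^2}{\hat v_i(1-\hat v_i)}=O\bigl(d^2|u_i-v_i|+d^{-2}\bigr).
$$
The left-to-right sampler with kernels $\hat v_i$ therefore has $\mathrm D(p\|q)=O(1/d)$ for infinitely many $d$. This contradicts the hypothesis of Proposition 11. ∎
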